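# Identification of a Binary Random Factor Without Independence: A Sharp Separation Condition for Conditionally Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=h+V+U$, where $h$ is a constant, $V$ is an unobserved mean zero variable with two mass points, and $U$ is symmetric about zero given $V$. This model is known to be identified from the distribution of $Y$ when $V$ is asymmetric and independent of $U$. We allow the two conditional distributions of $U$ to be different and both unknown. Suppose that, for a given $R\ge 0$, their characteristic functions have in total at most $(R/\pi+o(1))T$ zeros in $[0,T]$, and that the mass points of $V$ are more than $4R$ apart. We prove that $h$ and the joint distribution of $(V,U)$ are then identified, and that the constant 4 cannot be lowered. No moments need exist, and $V$ may be symmetric. When the zeros are finite in number, any two distinct mass points are allowed. We also give a second sufficient condition, which contains the known independent case, and a root $n$ estimator of $h$ and the distribution of $V$ for the case of no zeros and finite variance.

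*JEL Codes:* C14, C21

*Keywords:* Unobserved binary regressor, Mixture, Symmetry, Heteroskedasticity, Zeros of characteristic functions, Nonparametric identification

## 1 Introduction

This paper studies cross section models in which an unobserved binary variable affects both the location and the shape of the distribution of an outcome. There are no instruments, proxies or repeated measurements.

Leaving covariates aside, write $Y=h+V+U$. Here $V$ has mean zero and equals $b_0$ with probability $p$ and $b_1>b_0$ otherwise. Only $Y$ is observed. Dong and Lewbel (2009, Theorem 1) show that the model is identified if $p\neq 1/2$ and $U$ is symmetric, is independent of $V$, and has nine moments. Independence is a strong restriction. If $V$ is ability and $Y$ is the log wage, it makes wages equally dispersed in the two ability groups. If $V$ is an unrecorded randomized treatment, it makes the treatment effect the same at every quantile.

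We replace independence and symmetry by symmetry of $U$ conditional on $V$. The model then contains two unrelated unknown distributions, and without a further restriction it is not identified. The restriction we use concerns the real zeros of the two conditional characteristic functions. If these occur at a combined rate of at most $R/\pi$ per unit of frequency, and $b_1-b_0>4R$, then the model is identified. For every $R>0$, identification fails once $b_1-b_0=4R$ is admitted.

The case $R=0$ requires no minimum separation. It shows that a mixture of two symmetric distributions with different centers is identified among all such mixtures whose component characteristic functions have finitely many real zeros. This is weaker than the usual deconvolution assumption of no zeros. It allows $p=1/2$, and $Y$ need not have a mean. We also give an alternative condition, under which the two characteristic functions may share any number of zeros. That condition includes every model with $p\ne1/2$ and a symmetric $U$ independent of $V$.

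Dong and Lewbel use symmetry and independence only through the first nine conditional moments of $U$ when they identify the distribution of $V$. We use full conditional symmetry, so our theorem does not contain that moment version of theirs. We show that this cost is unavoidable. Without independence, no finite number of zero odd conditional moments gives identification, even if the characteristic functions have no zeros.

The independent model also appears in statistics as a location mixture of one symmetric distribution. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify it for $p\neq1/2$ without moment assumptions, and the latter also treat three support points. The former remark that identification is generally lost when the components may differ even in scale. Butucea and Vandekerkhove (2014) estimate the independent model using the fact that symmetry makes a Fourier transform real, which is also our starting point.

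The closest results for distinct components restrict one of the two. It is known in Bordes, Delmas and Vandekerkhove (2006), known up to location in Hohmann and Holzmann (2013), and parametric in Ma and Yao (2015). Pu and Arias-Castro (2017) give an algorithm for fitting distinct symmetric log-concave components. Two unknown components can be identified with additional data, such as several measurements (Hall and Zhou 2003) or covariates that shift the components (Kitamura and Laage 2018). Here both components are nonparametric and a single scalar is observed.

Section 2 states the identification theorem and its sharpness. Sections 3 and 4 give an estimator and a formula for the conditional distributions of $U$. Section 5 adds covariates, and Section 6 explains why $V$ is restricted to two values. Proofs are in the Appendix.

## 2 Identification

A *structure* consists of a value of $h$ and a joint distribution of $(V,U)$. The model is *identified* under a set of assumptions if any two structures that satisfy them and imply the same distribution of $Y=h+V+U$ are equal.

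ASSUMPTION A1: $V$ has mean zero and exactly two support points $b_0<b_1$. For $d=0,1$, the distribution of $U$ given $V=b_d$ is symmetric about zero.

Let $p_d=\Pr(V=b_d)$, so $p_0=p$. Call $a_d=h+b_d$ the *centers*, and let $L=a_1-a_0=b_1-b_0$. Define $\varphi_d(t)=E(e^{itU}\mid V=b_d)$ and $A_d=p_d\varphi_d$. Under Assumption A1 these functions are real, even and continuous, and the characteristic function of $Y$ is

$$\varphi_Y(t)=A_0(t)e^{ia_0t}+A_1(t)e^{ia_1t}.\tag{1}$$

It follows that

$$A_0(t)\sin Lt=E\sin\big(t(a_1-Y)\big),\qquad A_1(t)\sin Lt=E\sin\big(t(Y-a_0)\big).\tag{2}$$

Given the centers, equation (2) and continuity determine $A_0$ and $A_1$. They therefore determine $p_d=A_d(0)$, $\varphi_d$, $h=p_0a_0+p_1a_1$ and $b_d=a_d-h$. So the problem is to identify the centers.

Assumption A1 alone does not do this, even when $U$ is normal and independent of $V$. Take centers 0 and 3, $U\sim N(0,s^2)$, and $1/3<p<2/3$. Then

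$$p_0+p_1e^{3it}=(2p_0\cos t-p_1)e^{it}+(2p_1\cos t-p_0)e^{2it}.$$

The function $(2p_d\cos t-p_{1-d})e^{-s^2t^2/2}$ is the Fourier transform of the $N(0,s^2)$ density multiplied by $2p_de^{-1/(2s^2)}\cosh(u/s^2)-p_{1-d}$. This factor is even in $u$, and it is positive everywhere if $s$ is large. The same distribution of $Y$ therefore arises from centers 1 and 2.

The conditional characteristic functions in this second structure vanish periodically. To measure such behavior, define the *zero rate* of a function $f$ by

$$Z(f)=\limsup_{T\to\infty}\frac{\pi}{T}\,\#\{t\in[0,T]:f(t)=0\}.$$

The normalization makes $Z(\cos rt)=r$, so $Z(\varphi_d)$ has the same units as $Y$.

ASSUMPTION A2: For a given constant $R\geq0$, $Z(\varphi_0)+Z(\varphi_1)\le R$ and $b_1-b_0>4R$.

Assumption A2 holds with $R=0$ whenever $\varphi_0$ and $\varphi_1$ have finitely many real zeros. Examples are all symmetric infinitely divisible distributions and all scale mixtures of centered normals, including the Laplace, logistic, Student and symmetric stable distributions. Further examples are densities equal to an even polynomial times a centered normal density, as in Gallant and Nychka (1987). This last class is dense in $L^1$ among all symmetric densities, as one sees by expanding the square root of a density in Hermite functions.

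Positive values of $R$ accommodate bounded errors. Suppose that, given $V=b_d$, $U$ is the sum of two independent symmetric variables, one bounded in absolute value by $r_d$ and the other having a characteristic function with finitely many real zeros. Then $Z(\varphi_d)\le r_d$, so one may take $R=r_0+r_1$. This follows from the Cartwright–Levinson theorem: a nonzero entire function of exponential type at most $r$ that is bounded on the real line has at most $(2r/\pi+o(1))T$ zeros of modulus at most $T$ (Levin 1996, Lecture 17).

The following alternative to Assumption A2 places no limit on zeros that are common to $\varphi_0$ and $\varphi_1$.

ASSUMPTION A3: There are continuous real functions $\psi,\chi_0,\chi_1$ on $[0,\infty)$ such that $\varphi_d=\psi\chi_d$ and, for all sufficiently large $t$, the numbers $p_0|\chi_0(t)|$ and $p_1|\chi_1(t)|$ are nonzero and unequal. If $\varphi_Y$ vanishes on some interval, then $\chi_0$ and $\chi_1$ are also real analytic on $(0,\infty)$.

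If $U$ is independent of $V$ and $p\ne1/2$, Assumption A3 holds with $\chi_0=\chi_1=1$. It also holds, for any $p$, if $U$ is a centered normal error whose variance differs between the two values of $V$, plus an arbitrary symmetric error independent of both. Comparing the tails of transforms in this way goes back to Teicher (1963), and is used by Hohmann and Holzmann (2013) and Kitamura and Laage (2018).

THEOREM 1: The constant $h$ and the joint distribution of $(V,U)$ are identified from the distribution of $Y=h+V+U$

(a) under Assumptions A1 and A2, for each given $R\ge0$;

(b) under Assumptions A1 and A3.

The two parts are separate statements. In each, the structures being compared satisfy the same assumptions, and in part (a) they share the same $R$.

Part (a) is the main result. Two structures with the same distribution of $Y$ give a linear relation among four complex exponentials, with real coefficient functions. Along a suitable arithmetic progression of frequencies, two of the four terms drop out, and the sign of the product of the other two coefficients is prescribed. That sign must change often, which forces zeros. The next theorem shows that the resulting count is exact.

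THEOREM 2: (a) For every $R>0$ there are two structures with different centers and the same distribution of $Y$, each of which satisfies Assumption A1, $Z(\varphi_0)+Z(\varphi_1)=R$ and $b_1-b_0=4R$. Their conditional error densities are positive and smooth and have all moments.

(b) For every integer $N\ge1$ there are two structures with different centers and the same distribution of $Y$, in each of which $V$ has mean zero and two support points, $\varphi_0$ and $\varphi_1$ have no real zeros, and $E(U^j\mid V)=0$ for all odd $j\le N$.

So the strict inequality in Assumption A2 cannot be weakened, and the symmetry in Assumption A1 cannot be replaced by finitely many zero odd moments.

For estimation we specialize to the usual deconvolution condition.

ASSUMPTION A4: $\varphi_0$ and $\varphi_1$ have no real zeros.

For a candidate pair of centers $c=(c_0,c_1)$ with $\ell=c_1-c_0>0$, define

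$$m_0(c,t)=\sin(\ell t)\,E\sin\big(t(c_1-Y)\big),\qquad m_1(c,t)=\sin(\ell t)\,E\sin\big(t(Y-c_0)\big).$$

PROPOSITION 1: Let Assumptions A1 and A4 hold. Then $m_0(c,t)\ge0$ and $m_1(c,t)\ge 0$ for all $t>0$ if and only if $c=(a_0,a_1)$.

The centers also satisfy moment equalities. Let $G(Y,c)$ be the vector with elements

$$G_j(Y,c)=\sin\left(j\pi\,\frac{Y-c_0}{c_1-c_0}\right),\qquad j=1,2.$$

Evaluating equation (2) at $t_j=j\pi/L$ gives $E\,G(Y,a)=0$, where $a=(a_0,a_1)$.

## 3 Estimation

The equations $E\,G(Y,c)=0$ can have several roots, so we use Proposition 1 to select one. Let $Y_1,\dots,Y_n$ be a random sample, and let $\Theta$ be a compact subset of $\{c:c_0<c_1\}$ containing $a$. Define $\widehat m_d$ by replacing the expectation in $m_d$ with a sample average. Let $\widetilde a$ minimize

$$\widehat Q(c)=\int_0^\infty\sum_{d=0}^1\max\{-\widehat m_d(c,t),0\}\,e^{-t}\,dt$$

over $\Theta$. Let $\widehat a$ be a root of $\overline G(c)=n^{-1}\sum_{k=1}^nG(Y_k,c)$ nearest to $\widetilde a$, with $\widehat a=\widetilde a$ if there is no nearest root. Finally, set

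$$\widehat h=\overline Y,\qquad \widehat b_d=\widehat a_d-\widehat h,\qquad \widehat p=\frac{\widehat a_1-\widehat h}{\widehat a_1-\widehat a_0}.$$

THEOREM 3: Let Assumptions A1 and A4 hold, and let $E(Y^2)<\infty$. The matrix $J$ with rows $-t_j\big(A_0(t_j),\,(-1)^jA_1(t_j)\big)$, $j=1,2$, is nonsingular, and

$$\sqrt n\,(\widehat a-a)=-J^{-1}\sqrt n\;\overline G(a)+o_p(1).$$

Hence $(\widehat h,\widehat b_0,\widehat b_1,\widehat p)$ is root $n$ consistent and asymptotically normal.

The rank condition is thus a consequence of Assumptions A1 and A4, and it holds at $p=1/2$.

## 4 The Conditional Distributions of U

Given the centers, the conditional distribution functions of $U$ can be recovered without Fourier inversion. Define $H(v)=\Pr(Y>a_0+v)-\Pr(Y<a_0-v)$. Under Assumption A1, the contribution of $V=b_0$ to $H$ cancels, leaving

$$H(v)=p_1\big[\Pr(U>v-L\mid V=b_1)-\Pr(U>v+L\mid V=b_1)\big].$$

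Summing a telescoping series gives

$$p_1\Pr(U>u\mid V=b_1)=\sum_{j=0}^\infty H\big(u+(2j+1)L\big).\tag{3}$$

Applying the same formula to $-Y$ gives the distribution of $U$ conditional on $V=b_0$. Equation (3) is a counterpart of the inversion formulas that Bordes, Mottelet and Vandekerkhove (2006) and Dong and Lewbel (2009) give for the independent model. Unlike those formulas, it does not require $p\neq 1/2$.

## 5 Extension: Regression with an Unobserved Binary Regressor

Now let $Y=g(X,D^*)+U$, where $X$ is observed and $D^*\in\{0,1\}$ is not. Define $p(x)=\Pr(D^*=0\mid X=x)$, $h(x)=p(x)g(x,0)+(1-p(x))g(x,1)$ and $V=g(X,D^*)-h(X)$.

COROLLARY 1: Suppose that, for almost every $x$, $g(x,0)<g(x,1)$ and Assumptions A1 and A2 hold conditional on $X=x$, with a given bound $R(x)$. Then $g(x,0)$, $g(x,1)$, $p(x)$ and the distributions of $U$ given $X=x$ and $D^*=d$ are identified for almost every $x$ from the distribution of $(Y,X)$. The same is true with Assumption A3 in place of A2.

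The variance and shape of the error can now depend on the unobserved regressor. For example, let $D^*$ be an unrecorded treatment that is independent of the potential outcomes given $X$. Under the conditions of Corollary 1, the conditional distribution of each potential outcome is identified. So are the conditional quantile treatment effects, which need not be equal across quantiles.

## 6 More Than Two Support Points

Theorem 1(a) does not extend to three support points, even with known centers $a_0<a_1<a_2$ and characteristic functions that have no zeros. Let all three conditional error distributions be Laplace, so that $A_d(t)=p_d/(1+t^2)$. Add to $(A_0,A_1,A_2)$ the vector

$$\epsilon\,t^{-1}e^{-t^2/2}\big(\sin (a_2-a_1)t,\ \sin(a_0-a_2)t,\ \sin(a_1-a_0)t\big).$$

This leaves $\sum_dA_d(t)e^{ia_dt}$ unchanged. Each added term is a multiple of the transform of a symmetric uniform density convolved with a normal one. For small $\epsilon$ the new densities and their transforms are therefore still positive. The probabilities $A_d(0)$, however, have changed.

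## 7 Conclusions

A binary random factor can be identified from one outcome without being independent of the error. It suffices that the error be conditionally symmetric and that the two values of the factor be more than $4R$ apart, where $R$ is a given bound on the combined zero rate of the conditional characteristic functions. The constant 4 is best possible. We have provided an estimator only for the case of no zeros and finite variance. Estimation under the full generality of Assumption A2 is left open.

## 8 Appendix: Proofs

The proof of Theorem 1(a) rests on the following count.

LEMMA 1: Let $0\le\alpha<\beta\le1$ with $(\alpha,\beta)\neq(0,1)$. Let $f$ and $g$ be continuous real functions on $[0,\infty)$ such that

$$f(n)\sin\pi\alpha n+g(n)\sin\pi\beta n=0\qquad\text{for } n=1,2,\dots\tag{4}$$

Give each point $s$ the weight $I(f(s)=0)+I(g(s)=0)$, where $I$ is the indicator function. Let $\nu$ be the lower limit, as the integer $N\to\infty$, of the total weight of $[0,N]$ divided by $N$. Then

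(a) $\nu\ge\beta-\alpha$;

(b) if $0<\alpha<1/2<\beta<1$, then $\nu\ge1/4$.

PROOF of Lemma 1: Call an integer $n$ *regular* if neither $\alpha n$ nor $\beta n$ is an integer, and *single* if exactly one of them is. By (4), a single integer has weight at least 1, and a regular integer has weight 0 or 2. Let $w_n$ be the weight of the open interval $(n,n+1)$ plus half the weights of its two endpoints.

Write $\langle z\rangle=(\lfloor z\rfloor+\lceil z\rceil)/2$ and $\kappa_n=\langle\beta n\rangle-\langle\alpha n\rangle$. For regular $n$ we have $\kappa_n=\lfloor\beta n\rfloor-\lfloor\alpha n\rfloor$, so $\sin\pi\alpha n\,\sin\pi\beta n$ has sign $(-1)^{\kappa_n}$. Equation (4) then gives $(-1)^{\kappa_n}f(n)g(n)\le0$. Consequently,

$$w_n\ge1\quad\text{if } n \text{ and } n+1\text{ are regular and }|\kappa_{n+1}-\kappa_n|=1.\tag{5}$$

Indeed, either $fg$ vanishes at an endpoint, which then has weight 2, or it has opposite signs at the endpoints and vanishes in between.

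*Part (a).* First suppose $\alpha=0$ or $\beta=1$. Then $0<\beta-\alpha<1$, and $n$ is single whenever $(\beta-\alpha)n$ is not an integer. Such $n$ have density 1 if $\beta-\alpha$ is irrational, and density $1-1/M\ge\beta-\alpha$ if $\beta-\alpha$ has reduced denominator $M$.

Now suppose $0<\alpha<\beta<1$. For $0<\gamma<1$, the increment $\langle\gamma(n+1)\rangle-\langle\gamma n\rangle$ equals $1/2$ if $\gamma n$ or $\gamma(n+1)$ is an integer, and equals 0 or 1 otherwise. So $|\kappa_{n+1}-\kappa_n|$ is 0, $1/2$ or 1. If it is 1, both endpoints are regular and (5) applies. If it is $1/2$, one endpoint is single and $w_n\ge1/2$. In all cases $w_n\ge\kappa_{n+1}-\kappa_n$. Summing over $1\le n<N$ gives a total weight of at least $\kappa_N-\kappa_1=(\beta-\alpha)N+O(1)$.

*Part (b).* By part (a) we may assume $\beta-\alpha<1/4$. Put $x=1-2\alpha$ and $y=2\beta-1$, so that $x,y>0$ and $x+y<1$. Let $\sigma_\gamma(s)$ be the sign of $\sin\pi\gamma s$, and define

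$$\mathcal E=\{s>0:\ \sigma_x(s)=\sigma_y(s)=-\sigma_1(s)\ne0\}.$$

Suppose that $\alpha n\le j\le\alpha(n+1)$ for some integer $j$. Then for $s\in(n,n+1)$,

$$n-2j\le xn<xs<x(n+1)\le n+1-2j.$$

Hence $\sigma_x(s)=(-1)^n=\sigma_1(s)$, and $(n,n+1)$ does not meet $\mathcal E$. Since $y=1-2(1-\beta)$, the same argument applies with $1-\beta$ and $y$ in place of $\alpha$ and $x$.

So if $(n,n+1)$ meets $\mathcal E$, neither $\alpha s$ nor $(1-\beta)s$ takes an integer value on $[n,n+1]$. Both endpoints are then regular. At regular integers $\lfloor\beta n\rfloor=n-1-\lfloor(1-\beta)n\rfloor$, so $\kappa_{n+1}-\kappa_n=1$. By (5), $w_n\ge1$, and none of this weight comes from single integers. The number of such intervals in $[0,N]$ is at least the Lebesgue measure of $\mathcal E\cap[0,N]$. Therefore $\nu$ is at least the density of $\mathcal E$ plus the density $\delta$ of the single integers.

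Let $C(u,v)=\lim_{N\to\infty}N^{-1}\int_0^N\sigma_u\sigma_v\,ds$. The indicator of $\mathcal E$ equals $(1-\sigma_1\sigma_x)(1-\sigma_1\sigma_y)/4$ almost everywhere, so

$$\nu\ \ge\ \frac14+\frac{4\delta+C(x,y)-C(1,x)-C(1,y)}{4}.\tag{6}$$

The value of $C$ is classical. The expansion $\sigma_u(s)=(4/\pi)\sum_{j\text{ odd}}j^{-1}\sin\pi jus$ converges in mean square. It shows that if $u/v=k/l$ in lowest terms with $k$ and $l$ both odd, then

$$C(u,v)=\frac{8}{\pi^2}\sum_{j\text{ odd}}\frac1{klj^2}=\frac1{kl},$$

and that $C(u,v)=0$ otherwise. In particular $C\ge0$.

Let $M$ and $M'$ be the reduced denominators of $\alpha$ and $\beta$, taken to be infinite for irrational numbers. If $M$ is odd, then $Mx$ is an odd integer coprime to $M$, and $C(1,x)=1/(M^2x)\le1/M$. If $M$ is even, the reduced numerator and denominator of $x$ have opposite parity, and $C(1,x)=0$. If $M$ is infinite, again $C(1,x)=0$. The same statements hold for $y$ and $M'$. There are three cases.

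1. $M\ne M'$. At least half of the multiples of the smaller are not multiples of the larger, and these are single. So $4\delta\ge2/\min(M,M')\ge C(1,x)+C(1,y)$.

2. $M=M'$ is even or infinite. Then $C(1,x)=C(1,y)=0$.

3. $M=M'$ is odd. Then $k=Mx$ and $l=My$ are odd positive integers with $k+l<M$, so
$$C(x,y)\ge\frac1{kl}>\frac1{Mk}+\frac1{Ml}=C(1,x)+C(1,y).$$

In each case the last fraction in (6) is nonnegative. ∎

PROOF of Theorem 1: Take two structures that satisfy the assumptions and give the same distribution of $Y$, and mark the second with primes. By (1),

$$A_0e^{ia_0t}+A_1e^{ia_1t}=A_0'e^{ia_0't}+A_1'e^{ia_1't}.\tag{7}$$

By (2), it is enough to show that the centers agree.

We first show that the open intervals $(a_0,a_1)$ and $(a_0',a_1')$ overlap. If they do not, we may suppose $a_1\le a_0'$. Multiplying (7) by $e^{-ia_1t}$ and taking imaginary parts gives

$$-A_0(t)\sin Lt=A_0'(t)\sin(a_0'-a_1)t+A_1'(t)\sin(a_1'-a_1)t.$$

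For small $t>0$ the left side is negative and the right side is positive, a contradiction.

*Part (a).* Write (7) as $\sum_{j=1}^4f_j(t)e^{ix_jt}=0$. Here the $x_j$ are the four centers, and $f_j$ is the corresponding $A_d$ or $-A_d'$. Let $Z_j=Z(f_j)$. Choose indices $j,j'$ with $S=|x_{j'}-x_j|>0$, and let $k,l$ be the other two. Multiply the relation by $e^{-ix_jt}$, take imaginary parts, and set $t=\pi n/S$. Terms $j$ and $j'$ vanish, leaving

$$f_k\Big(\frac{\pi n}S\Big)\sin\Big(\pi n\,\frac{x_k-x_j}S\Big)+f_l\Big(\frac{\pi n}S\Big)\sin\Big(\pi n\,\frac{x_l-x_j}S\Big)=0.\tag{8}$$

After absorbing signs into the functions, this is equation (4), with $\alpha$ and $\beta$ the smaller and larger of $|x_k-x_j|/S$ and $|x_l-x_j|/S$. The change of variable is $t=\pi s/S$, so $Z_k+Z_l\ge S\nu$ whenever Lemma 1 applies.

Suppose the two pairs of centers differ. Since the intervals overlap, they are either nested or interlaced.

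If they are nested, we may suppose $a_0\le a_0'<a_1'\le a_1$. Use (8) with $x_j=a_0$ and $x_{j'}=a_1$. Then $S=L$, $\alpha=(a_0'-a_0)/L$, $\beta=(a_1'-a_0)/L$, and $(\alpha,\beta)\ne(0,1)$. Lemma 1(a) gives $L'\le Z(\varphi_0')+Z(\varphi_1')\le R$, which contradicts $L'>4R$.

If they are interlaced, number the centers so that $x_1<x_2<x_3<x_4$. One structure has centers $x_1,x_3$ and the other has $x_2,x_4$. Let $\Delta_j=x_{j+1}-x_j$. Replacing $Y$ by $-Y$ if necessary, assume $\Delta_1\le\Delta_3$. Assumption A2 gives

$$Z_1+Z_3\le R,\qquad Z_2+Z_4\le R,\qquad \Delta_1+\Delta_2>4R.$$

Use (8) with $(j,j')=(1,4)$, so that $S=\Delta_1+\Delta_2+\Delta_3$, $\alpha=\Delta_1/S$ and $\beta=(\Delta_1+\Delta_2)/S$. Lemma 1(a) gives $\Delta_2\le Z_2+Z_3\le2R$. Hence

$$\Delta_2\le2R<\Delta_1\le\Delta_3.\tag{9}$$

If $\Delta_3\ge\Delta_1+\Delta_2$, use (8) with $(j,j')=(3,4)$. Then $S=\Delta_3$, $\alpha=\Delta_2/S>0$ and $\beta=(\Delta_1+\Delta_2)/S\le1$. Lemma 1(a) gives $\Delta_1\le Z_1+Z_2\le2R$, which contradicts (9).

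If $\Delta_3<\Delta_1+\Delta_2$, use (8) with $(j,j')=(3,1)$. Then $S=\Delta_1+\Delta_2$, $\alpha=\Delta_2/S$ and $\beta=\Delta_3/S$. By (9), $0<\alpha<1/2<\beta<1$. Lemma 1(b) gives $Z_2+Z_4\ge S/4>R$, again a contradiction. So the centers agree.

*Part (b).* Let $B(t)=\sum_dp_d\chi_d(t)e^{ia_dt}$, and define $B'$ in the same way, so that $\varphi_Y=\psi B=\psi'B'$. Then $B\overline{B'}$ is real wherever $\varphi_Y\ne0$. If $\varphi_Y$ vanishes on no interval, continuity makes $B\overline{B'}$ real for all $t>0$. Otherwise its imaginary part is real analytic on $(0,\infty)$ and vanishes for small $t$, and the same conclusion holds.

By Assumption A3 and continuity, one of the two functions $p_d|\chi_d|$ exceeds the other on a whole half line $[T,\infty)$. Let $\mu$ be the center belonging to the larger one, and let $\mu+\lambda$ be the other center. As in Lagrange's classical treatment of mean motion, we factor out the dominant term:

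$$B(t)=r(t)e^{i\mu t}\big(1+\rho(t)e^{i\lambda t}\big),\qquad t\ge T.$$

Here $r$ and $\rho$ are real and continuous, $r\neq0$, and $0<|\rho|<1$. The principal argument $\theta(t)$ of the last factor is continuous, lies in $(-\pi/2,\pi/2)$, and is zero exactly when $\sin\lambda t=0$. Do the same for $B'$, enlarging $T$ if necessary.

Since $B\overline{B'}$ is real, the continuous function $(\mu-\mu')t+\theta(t)-\theta'(t)$ takes values in $\pi\mathbb Z$, and so is constant on $[T,\infty)$. Because $|\theta-\theta'|<\pi$, this forces $\mu=\mu'$ and then $\theta=\theta'$. Thus $\sin\lambda t$ and $\sin\lambda't$ have the same zeros on $[T,\infty)$, so $|\lambda|=|\lambda'|$. The intervals overlap, so $\lambda=\lambda'$. ∎

PROOF of Theorem 2: *Part (a).* By rescaling $Y$, it suffices to treat $R=1/2$. Write $z=\cos(t/2)$, and define

$$P_0(t)=Ke^{-t^2}+(2-z)e^{-t^2/2},\qquad P_1(t)=Ke^{-t^2}-(2+z)e^{-t^2/2}.$$

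Here $e^{-t^2}$ is the transform of the $N(0,2)$ density. The remaining terms are transforms of even linear combinations of the $N(0,1)$ and $N(\pm1/2,1)$ densities, each of which is bounded by a multiple of the $N(0,2)$ density. So for large $K$, $P_0$ and $P_1$ are transforms of positive, even, smooth functions with all moments. Multiplying a transform by $2\cos t$ corresponds to adding the shifts of the function by $1$ and $-1$. Hence $P_0+2P_1\cos t$ and $P_1+2P_0\cos t$ are also transforms of such functions. Now

$$P_0+(P_0+2P_1\cos t)e^{2it}=(P_1+2P_0\cos t)e^{it}+P_1e^{3it},\tag{10}$$

since both sides equal $P_0(1+e^{2it})+P_1(e^{it}+e^{3it})$. Dividing (10) by its value at $t=0$ gives two structures that satisfy Assumption A1 and have the same distribution of $Y$. Their centers are $(0,2)$ and $(1,3)$, so $b_1-b_0=2=4R$ in both.

It remains to count zeros. Multiply the four coefficients in (10) by $e^{t^2/2}$, and use $2\cos t=4z^2-2$. Apart from terms that tend to zero together with their derivatives as $t\to\infty$, the results are

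$$2-z,\qquad q(z),\qquad -q(-z),\qquad -(2+z),$$

where

$$q(z)=2-z-(2+z)(4z^2-2)=-(2z+3)(2z^2+z-2).$$

The first and last of these are bounded away from zero. The only root of $q$ in $[-1,1]$ is $(\sqrt{17}-1)/4$, which is simple and interior. So each of $q(\pm\cos(t/2))$ has exactly two zeros per period $4\pi$, both simple. For large $t$, the terms that tend to zero displace these zeros slightly and create no others. The coefficients are entire and not identically zero, so they have finitely many zeros on bounded intervals. Their zero rates are therefore $0$, $1/2$, $1/2$ and $0$, and $Z(\varphi_0)+Z(\varphi_1)=1/2$ in each structure.

*Part (b).* Let $f_d(y)=e^{-|y-d|}/4$ for $d=0,1$. Taking $f_d$ to be $p_d$ times the density of $Y$ given $V=b_d$ defines a structure with centers 0 and 1 and Laplace errors. The transform of $f_d$ has modulus $1/(2+2t^2)$.

For $0\le\epsilon<1$, the polynomials $(y-\epsilon)^j$ and $(y-1)^j$, with $j\le N$ odd, are linearly independent. This is because a polynomial that is odd about two different points is periodic, hence constant, hence zero. Their Gram matrix under the weight $e^{-y^2}$ is therefore nonsingular. So there is a unique $q_\epsilon$ in their span such that $k_\epsilon(y)=q_\epsilon(y)e^{-y^2}$ satisfies

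$$\int(y-\epsilon)^j(f_0+k_\epsilon)\,dy=0,\qquad\int(y-1)^j(f_1-k_\epsilon)\,dy=0\qquad\text{for odd }j\le N.$$

The polynomial $q_\epsilon$ has degree at most $N$, its coefficients are continuous in $\epsilon$, and $q_0=0$. For small $\epsilon>0$, therefore, $|k_\epsilon|<\min(f_0,f_1)$ everywhere, and the transform of $k_\epsilon$ has modulus less than $1/(2+2t^2)$ everywhere. Then $f_0+k_\epsilon$ and $f_1-k_\epsilon$ are positive, have transforms without real zeros, and sum to $f_0+f_1$. They define the required second structure, with centers $\epsilon$ and 1. ∎

PROOF of Proposition 1: Assumption A4 and continuity give $A_0,A_1>0$. By (2), $m_d(a,t)=A_d(t)\sin^2Lt\ge0$.

Conversely, suppose the inequalities hold at $c$. When $\sin\ell t\ne0$, the numbers $e^{ic_0t}$ and $e^{ic_1t}$ form a real basis of the complex plane. Expanding $\varphi_Y(t)$ in this basis gives

$$A_0e^{ia_0t}+A_1e^{ia_1t}=C_0e^{ic_0t}+C_1e^{ic_1t},\qquad C_d=\frac{m_d(c,t)}{\sin^2\ell t}\ge0.\tag{11}$$

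Suppose first that the two pairs share a point $\mu$, and write their other points as $\mu+\lambda$ and $\mu+\lambda'$. Multiplying (11) by $e^{-i\mu t}$ and taking imaginary parts shows that $\sin\lambda t\,\sin\lambda't\ge0$, which extends to all $t>0$ by continuity. So $\lambda$ and $\lambda'$ have the same sign, and the two sines first change sign at the same $t$. Hence $\lambda=\lambda'$ and $c=a$.

Suppose next that the four points are distinct. We find $t>0$ at which a line through the origin strictly separates $\{e^{ia_0t},e^{ia_1t}\}$ from $\{e^{ic_0t},e^{ic_1t}\}$. Such a separation persists for nearby $t$, and so contradicts (11). Rename the pairs $x_0<x_1$ and $y_0<y_1$ so that their widths $S=x_1-x_0$ and $W=y_1-y_0$ satisfy $S\ge W$.

If the two intervals are disjoint, any small $t$ works. If $x_0<y_0<y_1<x_1$, take $t$ slightly above $\pi/S$. Then $\cos\big(t(u-(x_0+x_1)/2)\big)$ is negative at $u=x_0,x_1$ and positive at $u=y_0,y_1$.

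In the remaining case one $x_d$ lies in $(y_0,y_1)$, and we translate so that it equals zero. Let $t$ be the largest multiple of $2\pi/S$ not exceeding $2\pi/W$. Then $e^{ix_0t}=e^{ix_1t}=1$ and $\pi<Wt\le2\pi$. We can therefore choose $\eta$ with

$$\max(0,\ y_0t+\pi)<\eta<\min(\pi,\ y_1t).$$

This gives $0<\eta<y_1t\le y_0t+2\pi<\eta+\pi<2\pi$, so the line at angle $\eta$ separates the pairs. ∎

PROOF of Theorem 3: Let $Q$ be the population version of $\widehat Q$. It is continuous, and by Proposition 1 it vanishes only at $a$. If $\widehat\varphi$ is the empirical characteristic function, then

$$\sup_c|\widehat Q(c)-Q(c)|\le2\int_0^\infty|\widehat\varphi(t)-\varphi_Y(t)|e^{-t}dt,$$

and the right side has expectation at most $2/\sqrt n$. Since $\Theta$ is compact, $\widetilde a\to a$ in probability.

At $c=a$, the gradient of $G_j$ is $(t_j/L)\cos\big(t_j(Y-a_0)\big)\,(Y-a_1,\ a_0-Y)$. Conditional symmetry gives $E(U\cos t_jU\mid V)=0$, so the expected gradient is row $j$ of $J$. Moreover,

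$$\det J=t_1t_2\big[A_0(t_1)A_1(t_2)+A_1(t_1)A_0(t_2)\big]>0.$$

Near $a$, the derivatives of $G$ are continuous in $c$ and bounded by a multiple of $1+|Y|$. The Jacobian of $\overline G$ thus converges uniformly there to a continuous limit, which equals $J$ at $a$. Also $\overline G(a)=O_p(n^{-1/2})$. So on a small fixed closed ball around $a$, with probability tending to one, $c\mapsto c-J^{-1}\overline G(c)$ maps the ball into itself and has Lipschitz constant at most $1/2$. On that event $\overline G$ has exactly one root in the ball, at distance at most $2\|J^{-1}\overline G(a)\|$ from $a$.

Since $\widetilde a$ is consistent, this root equals $\widehat a$ with probability tending to one. A mean value expansion of $\overline G(\widehat a)=0$ gives the stated representation. The central limit theorem for $(\overline G(a),\overline Y)$ and the delta method complete the proof. ∎

PROOF of Corollary 1: Apply Theorem 1 to the distribution of $Y$ given $X=x$. Its centers are $g(x,0)$ and $g(x,1)$, and the inequality $g(x,0)<g(x,1)$ assigns each center, with its probability and its error distribution, to a value of $D^*$. ∎
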